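# Tight Bounds for Collaborative PAC Learning with Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative PAC learning, $k$ players with different distributions want one classifier that has error at most $\epsilon$ for each of them. The best known algorithms use $O(\ln k)$ times as many samples as a single player needs. We ask how much of this overhead remains when the learner knows the players' marginal distributions and lacks only the labels. For classes of VC dimension $d\ge k\ln k$, the optimal overhead is $\Theta(\min\{\ln k,\ \ln\ln(1/\epsilon)\})$. More generally, we determine the sample complexity up to a constant factor whenever $k$ is polynomially bounded in $d$. At fixed accuracy, knowing the marginals therefore lowers the overhead from $\Theta(\ln k)$ to a constant, although for a single player it does not improve the minimax sample complexity.

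## 1 Introduction

We consider the collaborative PAC learning model of Blum et al. [4]. A class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d$ contains an unknown target $f^*$, and $k$ players have distributions $D_1,\dots,D_k$ over $\mathcal X$. The learner repeatedly chooses a player $i$ and receives a sample $(x,f^*(x))$ with $x\sim D_i$. Write $\mathrm{err}_i(g)=\Pr_{x\sim D_i}[g(x)\ne f^*(x)]$. An $(\epsilon,\delta)$-learner must, with probability at least $1-\delta$, return a function $g$ with $\mathrm{err}_i(g)\le\epsilon$ for every $i$. Its sample complexity is the worst-case number of samples it draws. We make one change to this model: *the marginals $D_1,\dots,D_k$ are given to the learner.*

As an example, suppose that a diagnostic rule has to be accurate on each of many demographic groups. The hospitals may already hold the records of all patients, so that the only real expense is obtaining a verified diagnosis.

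The quantity of interest is the *overhead*. This is the ratio of the collaborative sample complexity to the $\Theta(d/\epsilon)$ samples that one player needs at constant confidence [7, 14]. Chen, Zhang and Zhou [6] and Nguyen and Zakynthinou [15] obtained overhead $O(\ln k)$ for $k=O(d)$ by multiplicative weights. Their algorithms do not use the marginals, and there is reason to expect that the marginals are useless. The single-player lower bound [7] has a fixed marginal, and so does the instance proposed in [6] for an $\Omega(d\ln k/\epsilon)$ lower bound. Is the factor $\ln k$ really a cost of learning the labels, or does it come from not knowing the players?

**Our Results.** Throughout, $d,k\ge2$ and $\epsilon\le0.01$. We take $\mathcal X$ countable to avoid questions of measurability. We prove that for $k\le d^{O(1)}$ and $\delta=0.01$, the minimax sample complexity with known marginals is

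$$
\Theta\!\left(\frac{d\cdot\min\{\ln k,\ \ln\ln(1/\epsilon)\}+k\ln k}{\epsilon}\right).\tag{1}
$$

We first give a simple algorithm that uses $O((d\ln\frac1\epsilon+k\ln\frac k\delta)/\epsilon)$ samples (Theorem 4). Here the coefficient of $d$ is already independent of $k$. We then improve $\ln\frac1\epsilon$ to $\ln\ln\frac1\epsilon$ (Theorem 5). Both algorithms return a member of $\mathcal F$. The upper bound in (1) follows from Theorem 5 when $k\ge\ln(1/\epsilon)$. For smaller $k$ it follows from the $O((d+k)\ln(k/\delta)/\epsilon)$ bound of [6, Theorem 4].

Theorem 11 gives the matching lower bound, including the double logarithm. For $d\ge k\ln k$ and $\delta=0.01$, the overheads compare as follows.

| Setting | Overhead | Source |
|---|---|---|
| Unknown marginals | $\Theta(\ln k)$ | [6] and Proposition 12 |
| Known marginals | $\Theta(\min\{\ln k,\ln\ln\frac1\epsilon\})$ | Equation (1) |
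| Known marginals, labels may be declined | $O(1)$ | Proposition 10 |

The lower bound in the first row is stated in [6, Theorem 6], but by Theorem 4 no instance with fixed marginals can establish it. The reduction in [6] lowers the failure probability of a single-player learner to $O(\delta/k)$. This adds a term $\ln k/\epsilon$ to that learner's cost and does not multiply the cost by $\ln k$. Since our comparison needs the bound, Proposition 12 proves it with a different instance.

**Related Work.** Work after [4, 6, 15] has treated agnostic learning [16, 19], bounded noise [12] and limited adaptivity [11], all with unknown marginals. Awasthi, Haghtalab and Zhao [1] ask, in the agnostic formulation, whether a term $d\ln k$ is necessary. They note that it disappears when $d$ is replaced by the Littlestone dimension. We know of no earlier bound for general VC classes that removes it with the help of unlabeled data. The usual way to exploit a known marginal is to pass to a finite cover [3]. The standard size bound for a cover that is accurate for all players is $(k/\epsilon)^{O(d)}$, and its logarithm again contains $d\ln k$.

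For one player, Ben-David, Lu and Pál [2] asked whether unlabeled data provably helps. It does for particular marginals [10], but not in the minimax sense [7, 14]. Wegel et al. [18] study semi-supervised multi-objective learning. They learn each task separately and use unlabeled data to fit one model to the resulting predictors. The last step of our algorithms is of this kind, but our saving in labels comes before it.

Our potential builds on the shattering probabilities of Hanneke [13] and Goel et al. [9]. Lemma 1(b) is a weighted, multi-player form of the inequality behind their algorithms. The idea of tolerating a few failed rounds is from [6, 15]. Our hard instance borrows from hierarchical secret sharing [17]. Players of graded difficulty, hidden by linear algebra, also appear in the round lower bound of [11].

## 2 The Basic Algorithm

This section gives an algorithm whose coefficient of $d$ does not depend on $k$. Omitted proofs are in Appendix B.

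Fix $\eta=\epsilon/300$. The algorithm maintains the set $V\subseteq\mathcal F$ of functions consistent with all samples so far. Write $V_{x,y}=\{f\in V:f(x)=y\}$. We say that $V$ *shatters* a tuple if it realizes every labeling of the entries. Thus a tuple with a repeated entry is never shattered, and the empty tuple is shattered exactly when $V\neq\emptyset$.

A *weighting* $z=(z_1,\dots,z_k)$ consists of bounded functions $z_i:\mathcal X\to(0,\infty)$. For $r\in\mathbb Z_{\ge0}^k$, let $S_r$ be a tuple of independent points, $r_i$ of which are drawn from $D_i$. Let $z(S_r)$ be the product of their weights, where a point $x$ drawn from $D_i$ has weight $z_i(x)$. Define

$$
Z_z(V)=\sum_{r}\mathbb E\big[z(S_r)\,\mathbf 1\{V\text{ shatters }S_r\}\big].
$$

A learner that knows the marginals can evaluate $Z_z$ without labels. The function $Z_z$ is monotone in $V$, and it is at least $1$ when $V\ne\emptyset$. The sum ranges over count vectors, of which at most $2^{d+k}$ contribute. Summing over sequences of players would give about $k^d$ terms and bring back $d\ln k$.

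For $V\ne\emptyset$, put

$$
\pi^z_y(V,x)=\frac{Z_z(V_{x,y})}{Z_z(V)},\qquad \beta^z(V,x)=\max\{0,\ \pi^z_0(V,x)+\pi^z_1(V,x)-1\}.
$$

**Lemma 1.** *Let $\emptyset\ne V\subseteq\mathcal F$.*

*(a) If $a\ge1$ and $\mathbb E_{D_i}[z_i]\le a$ for all $i$, then $\ln Z_z(V)\le d+k+d\ln a$.*

*(b) For every $i$, $\ \mathbb E_{x\sim D_i}[z_i(x)\beta^z(V,x)]\le1$.*

By (b), wherever the weights are large, $\pi_0^z+\pi_1^z$ rarely exceeds $1$ by much, and this holds for all players at once.

A *potential* is a nonnegative function $\Psi$ on nonempty subsets of $\mathcal F$ that is nondecreasing under inclusion. The following subroutine samples from one player until the potential stops falling quickly.

> **Algorithm 1.** $\mathrm{Probe}(i,\Psi,q)$
>
> 1. Set $m\leftarrow\lceil\ln(2/q)/\eta\rceil$.
> 2. Set $U_1\leftarrow V$. For $s=1,\dots,m$, draw a sample $(x,y)$ from player $i$ and set $U_{s+1}\leftarrow(U_s)_{x,y}$. Then set $V\leftarrow U_{m+1}$.
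> 3. If $\Psi(U_1)-\Psi(V)<\eta m$, return the list $(U_1,\dots,U_m)$. Otherwise double $m$ and go to step 2.

Let $\Delta(U,x)=\min\{1,\ \Psi(U)-\Psi(U_{x,f^*(x)})\}$. A call is *successful* if

$$
\mathbb E[\Delta(U,x)]\le4\eta,\tag{2}
$$

where $U$ is a uniformly random entry of the returned list and $x\sim D_i$ is independent of $U$.

**Lemma 2.** *Conditioned on any history, a call to Probe is successful with probability at least $1-q$. A call that lowers $\Psi(V)$ by $\Gamma$ draws at most $\lceil\ln(2/q)/\eta\rceil+2\Gamma/\eta$ samples.*

The *$z$-predictor* of a list labels $x$ by the majority, over the entries $U$ of the list, of $\arg\max_y\pi^z_y(U,x)$. All ties are broken arbitrarily.

**Lemma 3.** *If $h$ is the $z$-predictor of a successful call $\mathrm{Probe}(i,\ln Z_z,q)$, then*
$$\Pr_{x\sim D_i}[z_i(x)\ge1/\eta\text{ and }h(x)\ne f^*(x)]\le18\eta .$$

Known marginals also let us combine classifiers without drawing samples. Let $\mathrm{Merge}(g_1,\dots,g_k)$ return any $f\in\mathcal F$ with $\Pr_{D_i}[f\ne g_i]\le\epsilon/2$ for all $i$, or an arbitrary member of $\mathcal F$ if there is none. If $\mathrm{err}_i(g_i)\le\epsilon/2$ for all $i$, then $f^*$ qualifies. By the triangle inequality, the output then has error at most $\epsilon$ for every player.

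> **Algorithm 2.** BasicShatter
>
> 1. Set $V\leftarrow\mathcal F$ and $z_i\equiv1/\eta$ for all $i$.
> 2. For $i=1,\dots,k$, let $g_i$ be the $z$-predictor of $\mathrm{Probe}(i,\ln Z_z,\delta/k)$.
> 3. Return $\mathrm{Merge}(g_1,\dots,g_k)$.

**Theorem 4.** *Algorithm 2 is an $(\epsilon,\delta)$-learner with sample complexity*
$$O\!\left(\frac{d\ln(1/\epsilon)+k\ln(k/\delta)}{\epsilon}\right).$$

*Proof.* With probability at least $1-\delta$ all calls are successful. Lemma 3 then gives $\mathrm{err}_i(g_i)\le18\eta\le\epsilon/2$ for all $i$. By Lemma 1(a), the calls together lower the potential by at most $d+k+d\ln(1/\eta)$. Lemma 2 now gives the sample bound. ∎

## 3 Reaching the Optimal Overhead via Multi-Level Weights

The potential of Algorithm 2 starts near $d\ln(1/\epsilon)$, and a mistake is only guaranteed to lower it by a constant. Suppose that we predict only when the other label has $\pi\le e^{-L}$. A mistake then lowers the potential by $L$, but we leave a set of mass about $\epsilon Le^L$ undecided. Restricted to that set, the potential is only of order $dL$, so we can repeat with a smaller $L$. This suggests $\ln\ln(1/\epsilon)$ levels, each costing $O(d/\epsilon)$ samples.

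The difficulty is that the errors of the levels add up. Running every level at a proportionally smaller error would square the overhead. We avoid this in two ways.

1. A confident prediction counts only as a *vote*. The point stays at its level and is examined again in the next round.
2. All levels share one potential and the same samples. We show by Hölder's inequality that moving points between levels raises this potential by only $O(d+k)$ per round.

Let $J=\lceil\log_2\ln(1/\eta)\rceil$, so that $J\ge4$, and let $L_j=2^jJ$ for $0\le j\le J$. For each player $i$, every point $x$ has a *level* $\sigma_i(x)\in\{0,\dots,J\}$. The current levels define weightings $z^0,\dots,z^J$ and a potential $\Psi$:

$$
z^j_i(x)=\frac1\eta\exp\!\big(18(L_j-L_{\sigma_i(x)})\big),\qquad \psi_j=\frac{\ln Z_{z^j}}{L_j},\qquad \Psi=\sum_{j=1}^J\psi_j .\tag{3}
$$

If $\sigma_i(x)=j\ge1$, we say that $U$ *rejects* the label $y$ at $(i,x)$ when $\pi^{z^j}_y(U,x)\le e^{-L_j}$.

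> **Algorithm 3.** LevelShatter
>
> 1. Set $V\leftarrow\mathcal F$, $\ \sigma_i\equiv J$ for all $i$, and $q\leftarrow\frac1{16}\big(\frac{\delta}{2k}\big)^{1/J}$.
> 2. Repeat the following for $4J$ rounds.
>    - (a) For each $i$, call $\mathrm{Probe}(i,\Psi,q)$ with $\Psi$ as in (3).
>    - (b) Consider each $i$ and each $x$ with $\sigma_i(x)\ge1$. If some label is rejected at $(i,x)$ by at least a quarter of player $i$'s list, choose one such label and record a *vote* for the opposite label at $(i,x)$. Otherwise call $x$ *undecided* for $i$. Let $B_{i,j}$ be the set of points of level $j$ that are undecided for $i$.
>    - (c) For each $i$ such that $D_i(B_{i,j})\le10\eta L_je^{L_j}$ for all $j\ge1$, decrease $\sigma_i$ by one on all points that are undecided for $i$.
> 3. For each $i$, let $h_i$ be the $z^0$-predictor of $\mathrm{Probe}(i,\ln Z_{z^0},\delta/(2k))$. If $\sigma_i(x)=0$, set $g_i(x)=h_i(x)$. Otherwise let $g_i(x)$ be the majority of the votes at $(i,x)$.
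> 4. Return $\mathrm{Merge}(g_1,\dots,g_k)$.

**Theorem 5.** *Algorithm 3 is an $(\epsilon,\delta)$-learner with sample complexity*
$$O\!\left(\frac{(d+k)\ln\ln(1/\epsilon)+k\ln(k/\delta)}{\epsilon}\right).$$

We begin with the effect of a single round.

**Lemma 6.** *Suppose that the call for player $i$ in some round is successful. Then the points that receive a wrong vote for $i$ in that round have $D_i$-mass at most $16\eta$, and $i$ satisfies the condition of step 2(c).*

*Proof.* Let $\sigma_i(x)=j\ge1$ and $y=f^*(x)$. Abbreviate $\pi^{z^j}(U,x)$ and $\beta^{z^j}(U,x)$ to $\pi$ and $\beta$. Every summand of $\Psi$ is monotone, so

$$
\Delta(U,x)\ge\min\{1,\ \ln(1/\pi_y)/L_j\}.\tag{4}
$$

If $U$ rejects $y$, then $\Delta(U,x)=1$. A wrong vote at $x$ therefore implies $\mathbb E_U[\Delta(U,x)]\ge1/4$. The first claim follows from (2) and Markov's inequality.

If $x$ is undecided, more than half of the list rejects neither label. For such an entry $U$, inequality (4) and $L_j\ge1$ give

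$$
e^{-L_j}<\pi_{1-y}\le1-\pi_y+\beta\le L_j\Delta(U,x)+\beta .
$$

We have $z^j_i=1/\eta$ on the points of level $j$, so Lemma 1(b) gives $\mathbb E_{x\sim D_i}[\beta\,\mathbf 1\{\sigma_i(x)=j\}]\le\eta$ for every $U$. Averaging over $U$ and $x$, we obtain

$$
\tfrac12e^{-L_j}D_i(B_{i,j})\le4\eta L_j+\eta\le5\eta L_j .\qquad∎
$$

The next two lemmas hold whether or not the calls are successful. Define a further weighting by $w_i(x)=\eta^{-1}\exp(-6L_{\sigma_i(x)})$.

**Lemma 7.** *At all times, $\mathbb E_{D_i}[w_i]\le1$ for every $i$. Consequently $\psi_j(V)\le19(d+k)$ for $0\le j\le J$.*

*Proof.* Since $L_J\ge4\ln(1/\eta)$, initially $w_i\le1/2$. By the condition in step 2(c), one round increases $\mathbb E_{D_i}[w_i]$ by at most

$$
\sum_{j\ge1}10L_je^{L_j}e^{-6L_{j-1}}=\sum_{j\ge1}10L_je^{-2L_j}\le10\sum_{j\ge1}e^{-L_j}\le20e^{-2J}.
$$

The total increase is at most $80Je^{-2J}<1/2$. For the second claim, note that $z_i^j\le e^{18L_j}w_i$. Lemma 1(a) then gives $\ln Z_{z^j}(V)\le d+k+18dL_j$. ∎

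**Lemma 8.** *Each execution of step 2(c) increases $\Psi(V)$ by at most $39(d+k)$.*

*Proof.* Primes denote quantities after the step. A level falls by at most one, so $L_{\sigma'_i(x)}\ge L_{\sigma_i(x)}/2$. For $3\le j\le J$ we have $L_{j-2}=L_j/4$, and hence

$$
(z')^{j-2}_i(x)\le\frac1\eta\exp\!\Big(\tfrac92L_j-9L_{\sigma_i(x)}\Big)=z^j_i(x)^{1/4}\,w_i(x)^{3/4}.
$$

Weights multiply over the entries of a tuple, so the same inequality holds for tuples. For fixed $V$, the quantity $Z_z(V)$ is the integral of $z(S)$ against a measure that does not depend on $z$. Hölder's inequality therefore gives

$$
Z_{(z')^{j-2}}(V)\le Z_{z^j}(V)^{1/4}\,Z_w(V)^{3/4}.
$$

By Lemmas 1(a) and 7, $\ln Z_w(V)\le d+k$. Taking logarithms and dividing by $L_{j-2}$ yields

$$
\psi'_{j-2}(V)\le\psi_j(V)+\frac{d+k}{L_{j-2}}.
$$

Sum this over $3\le j\le J$ and use $\sum_{j\ge1}1/L_j\le1$. By Lemma 7, the two remaining terms $\psi'_{J-1}$ and $\psi'_J$ contribute at most $38(d+k)$. ∎

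*Proof of Theorem 5.* We first count samples. The potential $\Psi$ starts at no more than $19J(d+k)$ and stays nonnegative. By Lemma 8, all calls in step 2 together lower it by $O(J(d+k))$. By Lemma 2 they draw at most

$$
4Jk\Big\lceil\frac{\ln(2/q)}\eta\Big\rceil+O\Big(\frac{J(d+k)}\eta\Big)=O\Big(\frac{J(d+k)+k\ln(k/\delta)}{\epsilon}\Big)
$$

samples. The same bound covers step 3, because $\ln Z_{z^0}(V)=J\psi_0(V)\le19J(d+k)$.

For correctness, fix a player $i$. The probability that at least $J$ of its $4J$ calls in step 2 fail is at most $2^{4J}q^J=\delta/(2k)$. Its call in step 3 fails with probability at most $\delta/(2k)$. Assume that neither event occurs.

On the points of final level $0$ we have $z^0_i=1/\eta$. By Lemma 3, these points contribute at most $18\eta$ to $\mathrm{err}_i(g_i)$.

Now let $x$ have positive final level. By Lemma 6, its level fell in every successful round in which it was undecided, so there were fewer than $J$ such rounds. It therefore received at least $2J$ votes in successful rounds, and at most $J$ votes in failed rounds. If $g_i(x)\ne f^*(x)$, at least $J/2$ of its votes from successful rounds are wrong. By Lemma 6 and Markov's inequality, such points have mass at most $4J\cdot16\eta/(J/2)=128\eta$.

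Thus $\mathrm{err}_i(g_i)\le146\eta\le\epsilon/2$. A union bound over the players completes the proof. ∎

Exact knowledge of the marginals can be replaced by a finite unlabeled pool.

**Corollary 9.** *Suppose that the marginals are unknown, but each player supplies a pool of $C(d\ln\frac1\epsilon+\ln\frac k\delta)/\epsilon$ independent unlabeled points, for a sufficiently large constant $C$. Then the number of labels in Theorem 5 suffices, and each label is requested for a uniformly random point of a chosen player's pool.*

*Proof.* Run Algorithm 3 with parameters $(\epsilon/2,\delta/2)$ on the empirical distributions of the pools. Its output lies in $\mathcal F$. By the VC bound of [5, Theorem A3.1] and a union bound, with probability at least $1-\delta/2$ every member of $\mathcal F$ with error at most $\epsilon/2$ on pool $i$ has error at most $\epsilon$ on $D_i$, for all $i$. ∎

The remaining double logarithm comes from having to pay for the label of every point drawn.

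**Proposition 10.** *Suppose that the marginals are known and that the learner may inspect a point before deciding whether to request its label. Then $O((d+k\ln(k/\delta))/\epsilon)$ labels suffice.*

*Proof.* Let $z_i\equiv1/\eta$, $L=\frac12\ln(1/\eta)$ and $\Psi=(\ln Z_z)/L$. By Lemma 1(a), $\Psi(\mathcal F)=O(d+k)$. Call $\mathrm{Probe}(i,\Psi,\delta/(2k))$ for each $i$; by Lemma 2 this stays within the stated budget. Define votes and undecided sets $B_i$ as in step 2(b), using $z$ and the threshold $e^{-L}$. If all calls succeed, the proof of Lemma 6 shows that wrong votes have mass at most $16\eta$, and that $D_i(B_i)\le\rho:=5\sqrt\eta\ln(1/\eta)$.

Run Algorithm 2 with parameters $(\eta/\rho,\delta/2)$ on the distributions $D_i(\cdot\mid B_i)$ for which $D_i(B_i)>0$, declining the labels of points outside $B_i$. Since $\rho\ln(1/\eta)=O(1)$, this also stays within the budget. Let $g_i$ agree with the output on $B_i$ and with the votes elsewhere. Then $\mathrm{err}_i(g_i)\le17\eta$, and we return $\mathrm{Merge}(g_1,\dots,g_k)$. ∎

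## 4 Lower Bound

The following theorem shows that both terms of (1) are necessary.

**Theorem 11.** *For each bound below, there are a class of VC dimension at most $d$ and fixed marginals $D_1,\dots,D_k$ on which every $(\epsilon,0.01)$-learner needs that many samples:*

1. $\Omega\big(d\cdot\min\{d,\ \ln k,\ \ln\ln(1/\epsilon)\}/\epsilon\big)$;
2. $\Omega\big(k\ln(\min\{d,k\})/\epsilon\big)$, *provided that* $\min\{d,k\}\ge160$.

Suppose that $k\le d^{O(1)}$. Then $\min\{d,\ln k\}$ and $\ln\min\{d,k\}$ are both $\Theta(\ln k)$. If also $\min\{d,k\}<160$, then $k=O(1)$ and the first bound suffices. This proves (1).

We outline the first construction here and give the proof in Appendix C. The players are the leaves of a binary tree of depth $J$, and one hidden leaf $\ell$ must be sampled $\Omega(d/\epsilon)$ times. Until a subtree containing $\ell$ has been sampled that often, the labels say almost nothing about which half contains $\ell$. The learner therefore wastes $\Omega(d/\epsilon)$ samples at every depth.

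The target is the graph of a function whose values consist of $J+1$ blocks. To keep the VC dimension at $O(d)$, positive examples near $\ell$ must determine all labels farther from $\ell$. We achieve this by making each block longer than all later blocks together. The values then have $2^{\Theta(J)}$ bits. They can have only about $\log_2(1/\epsilon)$ bits if the graph is to have mass $\epsilon$, which gives $J=\Theta(\ln\ln(1/\epsilon))$.

If the marginals may depend on the target, they can be concentrated near the graph, and the restriction on $J$ disappears.

**Proposition 12.** *With unknown marginals, there is a class of VC dimension at most $d$ on which every $(\epsilon,0.01)$-learner needs $\Omega(d\min\{d,\ln k\}/\epsilon)$ samples.*

## 5 Conclusion

We have determined the sample complexity of collaborative PAC learning with known marginals for $k\le d^{O(1)}$ at constant confidence. The coefficient of $d/\epsilon$ grows like $\ln k$ until $k$ reaches $\ln(1/\epsilon)$, and then it stops growing. Two questions remain open.

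1. Corollary 9 uses about $kd/\epsilon$ unlabeled points, up to logarithmic factors. What is the optimal overhead with a smaller unlabeled budget?
2. Our algorithms are not computationally efficient, because they evaluate $Z_z$. Can polynomially many calls to an empirical risk minimization oracle achieve the same overhead?

## References

[1] P. Awasthi, N. Haghtalab, and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. In *COLT*, 2023.

[2] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

[3] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2), 1991.

[4] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. In *NIPS*, 2017.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

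[6] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. In *NeurIPS*, 2018. arXiv:1805.09217.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

[8] G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Approximations of general independent distributions. In *STOC*, 1992.

[9] S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119, 2023.

[10] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

[11] N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[12] R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

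[13] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

[14] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

[15] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. In *NeurIPS*, 2018.

[16] B. Peng. The sample complexity of multi-distribution learning. In *COLT*, 2024.

[17] T. Tassa. Hierarchical threshold secret sharing. *Journal of Cryptology*, 20(2), 2007.

[18] T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.

[19] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. In *COLT*, 2024.

## Appendix A: Probabilistic Bounds

**Proposition 13.** *Let $X_1,\dots,X_m\in[0,1]$ be adapted random variables, and let $a_s$ be the conditional mean of $X_s$ given the past. Then*
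$$\Pr\Big[\sum_sa_s>4\eta m\text{ and }\sum_sX_s<\eta m\Big]\le e^{-\eta m}.$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$, so the conditional mean of $e^{a_s/2-X_s}$ is at most $1$. Hence $\mathbb E\exp(\sum_s(a_s/2-X_s))\le1$. Apply Markov's inequality. ∎

Call a random function *$t$-wise uniform* if its values at any $t$ distinct arguments are independent and uniform. The next proof uses the standard truncated inclusion–exclusion argument for limited independence (see, e.g., [8]).

**Proposition 14.** *Let $H$ be a random function from a finite set of size at least $t$ to a set of size $Q$. Consider an algorithm that adaptively asks at most $N$ queries of the form "is $H(u)=y$?".*

*(a) If $H$ is uniformly random, the probability that at least $s$ distinct queries are answered yes is at most $\binom NsQ^{-s}\le(eN/(sQ))^s$.*

*(b) The transcripts under a $t$-wise uniform $H$ and under a uniformly random $H$ are within total variation distance $(2eN/(tQ))^t$.*

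*Proof.* We may fix the algorithm's coins and assume that it never repeats a query. A transcript is then determined by the set $T\subseteq[N]$ of positions answered yes.

(a) Fix the positions of the first $s$ yes answers. They determine $s$ distinct queries, which all hold with probability at most $Q^{-s}$. Take a union bound over the positions.

(b) Fix a transcript with $|T|=s<t$. It occurs exactly when $s$ specified equalities hold and at most $N-s$ other specified equalities fail. Expand the failures by inclusion–exclusion. By the Bonferroni inequalities, the probability of the transcript lies between the partial sums of orders $t-s-1$ and $t-s$. Each term of these sums involves at most $t$ equalities, so both sums are the same under the two laws. They differ from each other by at most $\binom{N-s}{t-s}Q^{-t}$. Using (a) for the transcripts with $|T|\ge t$, the total variation distance is at most

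$$
\sum_{s<t}\binom Ns\binom{N-s}{t-s}Q^{-t}+\binom NtQ^{-t}=2^t\binom NtQ^{-t}\le\Big(\frac{2eN}{tQ}\Big)^t.\qquad∎
$$

## Appendix B: Omitted Proofs in Section 2

*Proof of Lemma 1.* (a) Only vectors $r$ with $\sum_ir_i\le d$ contribute to $Z_z(V)$. There are $\binom{d+k}k\le2^{d+k}$ of them, and each contributes at most $a^d$.

(b) If $V_{x,0}$ and $V_{x,1}$ both shatter $S$, then $V$ shatters the extended tuple $(S,x)$. Therefore

$$
\mathbf 1\{V_{x,0}\text{ shatters }S\}+\mathbf 1\{V_{x,1}\text{ shatters }S\}\le\mathbf 1\{V\text{ shatters }S\}+\mathbf 1\{V\text{ shatters }(S,x)\}.
$$

It follows that

$$
Z_z(V)\,\beta^z(V,x)\le\sum_r\mathbb E\big[z(S_r)\mathbf 1\{V\text{ shatters }(S_r,x)\}\big].
$$

Multiply by $z_i(x)$ and average over $x\sim D_i$. The term indexed by $r$ becomes the term of $Z_z(V)$ indexed by $r+e_i$, where $e_i$ is the $i$-th unit vector. The right side is thus at most $Z_z(V)$. ∎

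*Proof of Lemma 2.* Let $m_0=\lceil\ln(2/q)/\eta\rceil$. The batches have sizes $m_0,2m_0,4m_0,\dots$. Each batch that does not end the call lowers $\Psi$ by at least $\eta$ per sample. So the call terminates, and these batches have total size at most $\Gamma/\eta$. The size of the last batch is $m_0$ plus this total, which gives the sample bound.

Within a batch, let $x_s$ be the $s$-th point drawn, and apply Proposition 13 to $X_s=\Delta(U_s,x_s)$. Their sum is at most the decrease of $\Psi$ in the batch. Hence the batch of size $2^bm_0$ returns a list violating (2) with probability at most $(q/2)^{2^b}$. The sum over $b\ge0$ is at most $q$. ∎

*Proof of Lemma 3.* Let $y=f^*(x)$, and suppose that an entry $U$ predicts the wrong label at $x$. Then $\pi_y\le\pi_{1-y}$, so $2\pi_y\le1+\beta$. Also $\Delta=\min\{1,\ln(1/\pi_y)\}\ge1-\pi_y$. Together these give $2\Delta+\beta\ge1$.

By (2) and Lemma 1(b), the probability over $U$ and $x$ that $z_i(x)\ge1/\eta$ and $U$ predicts wrongly is at most $8\eta+\eta$. Wherever $h$ is wrong, at least half of the list is wrong. This gives the bound $18\eta$. ∎

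## Appendix C: Proofs of Theorem 11 and Proposition 12

### The first bound of Theorem 11

Let $t=2\lfloor d/40\rfloor$. Let $J$ be the largest integer such that

$$
J\le t,\qquad2^J\le k,\qquad(4J+8)\,2^{J+1}\le\log_2\frac1{8\epsilon}.\tag{5}
$$

If $t<100$ or $J<1$, the minimum in the claimed bound is $O(1)$. In that case we use [7]: for a class shattering $d$ points and one fixed marginal, every $(\epsilon,0.01)$-learner needs $\Omega(d/\epsilon)$ samples. Otherwise $J=\Omega(\min\{d,\ln k,\ln\ln(1/\epsilon)\})$, and it suffices to prove a bound of $\Omega(Jt/\epsilon)$.

Index $2^J$ of the players by $\{0,1\}^J$. Let $R=\{0,1\}^J\times[t]$, and call $\{i\}\times[t]$ the *rows* of player $i$. Let $K$ be the field with $\kappa=2^{4J+8}$ elements. For $0\le j\le J$, put $a_j=2^{J-j}$ and $Y_j=K^{a_j}$, and let $Y=Y_0\times\dots\times Y_J$. We write $Y_{>j}$ and $Y_{\ge j}$ for the products of the corresponding blocks. Note that $Y_{>j}=K^{a_j-1}$, and that $|Y|\le1/(8\epsilon)$ by (5).

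**Lemma 15.** *For each $j$ there is a finite set of seeds, each specifying a pair of functions $\theta_j:R\to Y_j$ and $\varphi_j:R\to Y_{>j}$, with the following properties.*

*(a) The values of $\theta_j$ on any $4t$ rows determine the seed.*

*(b) For a uniformly random seed, $u\mapsto(\theta_j(u),\varphi_j(u))$ is $t$-wise uniform.*

*Proof.* Let $a=a_j$, and take the seeds to be the vectors $\omega\in K^{3at}$. For each row $u$, choose an independent uniformly random $(2a-1)\times3at$ matrix $M_u$, and set $(\theta_j(u),\varphi_j(u))=M_u\omega$.

For a given set of $4t$ rows, (a) holds if a certain uniformly random $4at\times3at$ matrix has full rank. For a given set of $t$ rows, (b) holds if a uniformly random $(2a-1)t\times3at$ matrix has full rank. In both cases the two dimensions differ by at least $t$, so a union bound over linear dependencies bounds the failure probability by $\kappa^{-t}$. The number of sets is

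$$\binom{|R|}{4t}+\binom{|R|}t\le2(e2^J)^{4t}<\kappa^t.$$

Hence some choice of the matrices works for all sets. ∎

**The instance.** Let $\mathcal X=(R\times Y)\cup\{\bot\}$. The marginal $D_i$ puts mass $8\epsilon/t$ on each point $(u,y)$ for which $u$ is a row of $i$, and the remaining mass on $\bot$. Any further players put all their mass on $\bot$.

A member of $\mathcal F$ is specified by a player $\ell\in\{0,1\}^J$ and seeds $\omega_0,\dots,\omega_J$. Let $A_j$ be the set of players that share their first $j$ bits with $\ell$. The *depth* of a player, and of its rows and points, is the largest $j$ such that the player lies in $A_j$. For a row $u$ of depth $j$, define

$$
G(u)=\big(\theta_0(u),\dots,\theta_j(u),\varphi_j(u)\big)\in Y .
$$

The function is given by $f(u,y)=\mathbf 1\{G(u)=y\}$ and $f(\bot)=0$.

**Lemma 16.** *The class $\mathcal F$ has VC dimension less than $20t\le d$.*

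*Proof.* Fix $P\subseteq\mathcal X$ with $|P|=20t$. Given $f\in\mathcal F$, let $W$ consist of $4t$ positive points of $P$ of greatest depth, or of all positive points if there are fewer. We claim that $(\ell,W)$ determines $f$ on $P$.

This is clear if $|W|<4t$. Otherwise let $j$ be the least depth in $W$. Each row has only one positive point, so $W$ displays $\theta_0,\dots,\theta_j$ on $4t$ distinct rows. By Lemma 15(a), this determines $\omega_0,\dots,\omega_j$, and hence $f$ at all depths up to $j$. Every deeper positive point of $P$ belongs to $W$, which proves the claim.

The number of labelings of $P$ is therefore at most $2^J(5e)^{4t}<2^{20t}$, where we used $J\le t$. ∎

Draw $\ell$ and all seeds independently and uniformly. Fix an $(\epsilon,0.01)$-learner, and let $n=\lfloor t/(10^4\epsilon)\rfloor$. The *$j$-view* is the learner's run up to the moment when it makes its $n$-th request to a player in $A_j$. If it makes fewer such requests, the $j$-view is the whole run, including the output.

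Let $H$ consist of blocks $j,\dots,J$ of $G$ on the rows of $A_j$, and let $Q=|Y_{\ge j}|$. The *ideal $j$-view* is obtained by replacing $H$ with an independent uniformly random function.

**Lemma 17.** *Condition on $\ell$ and $\omega_0,\dots,\omega_{j-1}$. The real and ideal $j$-views are within total variation distance $0.02$. The law of the ideal $j$-view depends on $\ell$ only through its first $j$ bits.*

*Proof.* The first $j$ bits of $\ell$ and the conditioned seeds determine all labels outside $A_j$. They also determine blocks $0,\dots,j-1$ of $G$ on the rows of $A_j$. This proves the second claim.

On any $t$ rows, the values of $H$ consist of distinct coordinates of the vectors $(\theta_c(u),\varphi_c(u))$ with $c\ge j$. By Lemma 15(b) and the independence of the seeds, $H$ is $t$-wise uniform.

Consider a point $(u,y)$ drawn from a player in $A_j$. Its label is $0$ unless blocks $0,\dots,j-1$ of $y$ agree with $G(u)$. If they agree, its label is the answer to one equality query to $H$. Each request to $A_j$ causes such a query with probability $8\epsilon Q$. By Markov's inequality, under either law of $H$,

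$$
\Pr[\text{the view needs more than }tQ/12\text{ queries}]\le\frac{96\epsilon n}{t}<0.01.\tag{6}
$$

By Proposition 14(b), the two views truncated at $\lfloor tQ/12\rfloor$ queries are within distance $(2e/12)^t<0.01$. Together with (6), this proves the first claim. ∎

**Lemma 18.** *With probability at least $0.95$, the learner makes at least $n$ requests to player $\ell$.*

*Proof.* Let $\mathcal E$ be the event that the learner makes fewer than $n$ requests to $\ell$ and outputs $g$ with $\mathrm{err}_\ell(g)\le\epsilon$. On $\mathcal E$, the output errs on at most $t/8$ of the points in the rows of $\ell$, so it is entirely correct on at least $7t/8$ of these rows.

Take $j=J$ in the simulation from Lemma 17, so that $A_J=\{\ell\}$ and $Q=\kappa$. Since $\ell$ has exactly $t$ rows, $H$ is uniformly random. If the learner outputs $g$ within the view, append one query for each row $u$ of $\ell$ in which $g$ has a unique positive point $(u,y)$, asking whether $H(u)$ equals the last block of $y$.

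On $\mathcal E$, at least $t/2$ distinct queries are answered yes. Outside the event in (6), there are at most $tQ/12+t\le tQ/11$ queries in total. Proposition 14(a) gives

$$\Pr[\mathcal E]\le0.01+(2e/11)^{t/2}\le0.02.$$

The learner fails with probability at most $0.01$, and the lemma follows. ∎

Now fix $j<J$. Since $\ell\in A_j$, Lemmas 17 and 18 show that the ideal $j$-view contains $n$ requests to $A_j$ with probability at least $0.93$. One of the two halves of $A_j$ receives at least $n/2$ of them. Given the ideal view and the first $j$ bits of $\ell$, the next bit of $\ell$ is uniform. So with probability at least $0.465$, the ideal view contains at least $n/2$ requests to $A_j\setminus A_{j+1}$. By Lemma 17, the real run does so with probability at least $0.44$.

The sets $A_j\setminus A_{j+1}$ are disjoint. The expected number of samples is therefore at least $0.22\,Jn=\Omega(Jt/\epsilon)$. ∎

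### The second bound of Theorem 11

Let $s=\lfloor\sqrt{\min\{d,k\}/10}\rfloor\ge4$ and $M=\lfloor1/(3\epsilon)\rfloor$. Each player is uniform on its own set of $sM$ points, and these sets are disjoint. The class consists of all functions with at most $d$ positive points.

Make each player *active* independently with probability $p=s/k$. An active player has a uniformly random set of $s$ positive points, and an inactive player has none. With probability at least $0.9$, at most $10s$ players are active. In that case the target lies in the class, because $10s^2\le d$.

Suppose that an $(\epsilon,0.01)$-learner uses at most $kM\ln(s)/32$ samples. Stop it at this budget also on targets outside the class. It succeeds on the random target with probability at least $0.89$.

Call a player *quiet* if it was sampled at most $M\ln(s)/8$ times and showed no positive point. When at most $10s$ players are active, at least $3k/4-10s\ge k/2$ players are quiet.

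Given the transcript and the learner's coins, the players' labelings are independent. For a quiet player with $m\le M\ln(s)/8\le sM/2$ distinct sampled points, an active labeling avoids these points with probability

$$
\prod_{a=0}^{m-1}\Big(1-\frac{s}{sM-a}\Big)\ge\Big(1-\frac2M\Big)^m\ge e^{-4m/M}\ge s^{-1/2}.
$$

The posterior probability that this player is active therefore lies between $\sqrt s/k$ and $p\le1/2$.

An active labeling has positive mass $1/M>2\epsilon$, so no output is $\epsilon$-accurate for both an active and an inactive labeling. The output thus fails on each quiet player with conditional probability at least $\sqrt s/k$, independently across players. The overall success probability is at most $0.1+e^{-\sqrt s/2}<0.89$, a contradiction. Hence the learner needs more than $kM\ln(s)/32=\Omega(k\ln(\min\{d,k\})/\epsilon)$ samples. ∎

### Proof of Proposition 12

As before, [7] covers the case $t<100$. Otherwise use the class of Lemma 16 with $J=\min\{t,\lfloor\log_2k\rfloor\}$. Lemmas 15 and 16 do not use the last condition in (5).

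Write elements of $Y$ as bit strings, and let $\bar y$ be $y$ with its last bit flipped. For every row $u$ of player $i$, let $D_i$ put mass $8\epsilon/t$ on each of $(u,G(u))$ and $(u,\overline{G(u)})$. Put the remaining mass on $\bot$. Define $n$ and the real and ideal views as before.

A sample from $A_j$ other than $\bot$ can be generated by reading one value of $H$. The probability that a view needs more than $t/4$ reads is at most $64\epsilon n/t<0.01$. Up to $t$ adaptive reads have the same law for a $t$-wise uniform function as for a uniformly random one. So Lemma 17 continues to hold.

For $j=J$, the function $H$ is uniformly random. Except with probability $0.01$, at least $3t/4$ rows of $\ell$ are unread in the view. An output produced within the view errs on one of the two supported points of each unread row with probability at least $1/2$, independently across rows. By Hoeffding's inequality, it errs on at most $t/8$ of these rows with probability at most $e^{-t/8}<0.01$. So Lemma 18 also continues to hold.

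The argument following Lemma 18 now gives an expected sample count of at least $0.22\,Jn=\Omega(d\min\{d,\ln k\}/\epsilon)$. ∎
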